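# The Number of Activations Needed to Solve Inconsistent Nonlinear Equations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Woodstock relax a system of $m$ firmly nonexpansive equations to a variational inequality, which they solve by activating only some of the operators at each iteration. We determine how many activations any algorithm needs to reach a sufficiently small error $\varepsilon$ over a convex body in $\mathbb R^N$. The answer holds for every family of linear measurement operators, up to factors that depend only on $N$. For consistent equations, a randomized algorithm needs order $\ln(1/\varepsilon)$ activations. For possibly inconsistent equations, the order is $m\ln(1/\varepsilon)$ for deterministic algorithms and $(m_2+m/\ln(2m))\ln(1/\varepsilon)$ for randomized ones, where $m_2$ is the number of measurement operators of rank at least two. In particular, a planar example shows that no activation rule, even adaptive and randomized, improves in the worst case on the best fully activated method by more than an absolute constant.

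## 1 Introduction

Since Youla's work on restoration from projections [18], signals have often been described by constraints together with equations that involve simple operators. In the model of Combettes and Woodstock [5], the signal lies in a convex set $C$ and should satisfy equations $F_i(L_ix)=p_i$, where $L_i$ is linear and $F_i$ is firmly nonexpansive. Noise and modeling errors can make these equations inconsistent, and [5] therefore replaces them with a variational inequality. We study its finite-dimensional version with a bounded constraint set. The norm bounds below fix the scale.

**Problem 1.1.** Let $I=\{1,\dots,m\}$, let $(\omega_i)_{i\in I}$ be strictly positive with sum $1$, and let $C$ be a closed convex neighborhood of $0$ contained in the unit ball of $\mathcal H=\mathbb R^N$. For every $i\in I$, let $\mathcal G_i$ be a real Hilbert space, let $L_i\colon\mathcal H\to\mathcal G_i$ be linear with $0<\|L_i\|\leq1$, let $F_i\colon\mathcal G_i\to\mathcal G_i$ be firmly nonexpansive, and let $p_i\in\mathcal G_i$ satisfy $\|F_i0-p_i\|\leq1$. Find $\overline x\in C$ such that
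$$
(\forall y\in C)\quad\sum_{i\in I}\omega_i\langle L_i(y-\overline x)\mid F_i(L_i\overline x)-p_i\rangle\geq0. \tag{1.1}
$$

By [5, Section 4], a solution exists, the points $\overline p_i=F_i(L_i\overline x)$ do not depend on the choice of solution, and $\overline p_i=p_i$ if the equations have a common solution in $C$. We accordingly measure the error of $x\in C$ by
$$
\Delta(x)=\Big(\sum_{i\in I}\omega_i\|F_i(L_ix)-\overline p_i\|^2\Big)^{1/2}. \tag{1.2}
$$

The algorithm of [5, Proposition 4.6] evaluates only a block of the operators $F_i$ at each iteration. Our question is how much can be saved in this way by any algorithm.

We call $(C,(L_i)_{i\in I},(\omega_i)_{i\in I})$ the *linear data*. An algorithm knows the linear data and the prescriptions $p_i$. It learns about the nonlinearities through *activations*, that is, evaluations of one $F_i$ at one point of $\mathcal G_i$. Indices and points may be chosen adaptively and at random, and all other computations are free. The algorithm is *$\varepsilon$-accurate* if, on every instance with the given linear data, it returns with probability at least $2/3$ a point $x\in C$ such that $\Delta(x)\leq\varepsilon$.

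Let $T_{\rm ran}(\varepsilon)$ be the least worst-case number of activations of such an algorithm. Define $T_{\rm det}(\varepsilon)$ by allowing only deterministic algorithms, and $T_{\rm con}(\varepsilon)$ by allowing only consistent instances. The symbol $\asymp_N$ denotes equality up to positive factors that depend only on $N$.

**Theorem 1.2.** *Fix the linear data, and let $m_2$ be the number of indices $i$ such that $\operatorname{rank}L_i\geq2$. There exists $\varepsilon_0>0$, depending on the linear data, such that the following hold for every $\varepsilon\in\left]0,\varepsilon_0\right]$:*

1. $T_{\rm con}(\varepsilon)\asymp_N\ln(1/\varepsilon)$.
2. $T_{\rm ran}(\varepsilon)\asymp_N\Big(m_2+\dfrac{m}{\ln(2m)}\Big)\ln(1/\varepsilon)$.
3. $T_{\rm det}(\varepsilon)\asymp_N m\ln(1/\varepsilon)$.

Thus, at high accuracy, the cost per digit is independent of $m$ for consistent equations and nearly proportional to $m$ for inconsistent ones. In the latter case randomization saves a factor $\ln m$, and only on scalar measurements. Two of the underlying lower bounds have absolute constants.

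**Theorem 1.3.** *There is an absolute constant $c>0$ for which the following hold, even if all the $F_i$ are required to be proximity operators.*

1. *Suppose that $N=2$, $C$ is the unit disc, and $L_i=\mathrm{Id}$ and $\omega_i=1/m$ for every $i\in I$. Then $T_{\rm ran}(\varepsilon)\geq cm\ln(1/\varepsilon)$ whenever $0<\varepsilon\leq c/m^2$.*
2. *For all linear data and every sufficiently small $\varepsilon$, there is a random instance on which every $\varepsilon$-accurate algorithm, with probability at least $1/2$, activates each of the $m$ operators at least $c\ln(1/\varepsilon)/\ln(2m)$ times.*

For a single convex function in fixed dimension, the order $\ln(1/\varepsilon)$ is classical [13, 16]. For sums, the lower bounds of Agarwal and Bottou [1] and of Woodworth and Srebro [17] require a dimension that grows with $m$. So do the block-chain instances used recently by Zhou [19] for monotone inclusions. The bounds of [2, 9] restrict the form of the iteration or the way indices are drawn.

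Two works are closest to ours. Dong, Jiang, Lee, Padmanabhan, and Ye [6] minimize a sum of convex functions, the $i$th of which depends on $d_i$ coordinates, with $O(D\ln(D/\varepsilon))$ oracle calls, where $D=\sum_id_i$. They also show that some such sums need order $D\ln(1/\varepsilon)$ calls, without prescribing the dimension or the supports. Hannah, Liu, O'Connor, and Yin [10] found a logarithmic gain from randomization for well-conditioned strongly convex sums, and proved it optimal within a class of oblivious methods. In contrast, our lower bounds apply to all algorithms and to prescribed linear operators, and our upper bounds require neither strong monotonicity nor a potential.

We do not determine the optimal dependence on $N$. Our algorithms serve to establish sharpness, and we make no claim about their arithmetic cost.

Section 2 collects the tools we need. The hard instances are built in Section 3. Section 4 contains the matching algorithms and the proof of Theorem 1.2.

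## 2 Notation and preliminary results

### 2.1 Notation and background

We use the terminology of [3], and $\mathbb B(x;r)$ denotes a closed ball. The following facts are standard.

- A nonexpansive gradient of a convex function is a proximity operator, and hence firmly nonexpansive [15].
- A half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [8].
- If finitely many convex subsets of $\mathbb R^N$ have no common point, then at most $N+1$ of them already have none (Helly's theorem [14]).
- The convex hull of a nonempty finite set $X\subset\mathbb R^N$ contains a *centerpoint*: every closed half-space containing it contains at least $|X|/(N+1)$ points of $X$ [14].
- A convex body in $\mathbb R^N$ contains an ellipsoid whose dilation by $N$ about its center contains the body (John's theorem [14]).

### 2.2 The residual operator

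Fix a solution $\overline x$ to Problem 1.1, and set
$$
B_ix=\omega_iL_i^*\big(F_i(L_ix)-p_i\big)\quad\text{and}\quad B=\sum_{i\in I}B_i.
$$
Each $B_i$ is monotone, $B$ is firmly nonexpansive, and $\|Bx\|\leq2$ on $C$. Convexity of $\|\cdot\|^2$, firm nonexpansiveness, and (1.1) yield
$$
(\forall x\in C)\quad\|Bx-B\overline x\|^2\leq\Delta(x)^2\leq\langle x-\overline x\mid Bx-B\overline x\rangle\leq\langle x-\overline x\mid Bx\rangle. \tag{2.1}
$$

Call $G\colon\mathbb R^k\to\mathbb R^k$ *admissible* if it is the $2$-Lipschitzian gradient of a convex function and $\|G0\|\leq1$.

**Lemma 2.1.** *Fix the linear data and linear maps $M_i\colon\mathcal H\to\mathbb R^{k_i}$ such that $\operatorname{ran}M_i^*\subset\operatorname{ran}L_i^*$. There exists $\gamma>0$ such that every family $(G_i)_{i\in I}$ of admissible operators yields an instance of Problem 1.1 with*
$$
B=\gamma\sum_{i\in I}M_i^*\circ G_i\circ M_i.
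$$
*In this instance $p_i=0$, $F_i$ is a proximity operator, and an activation of $F_i$ requires one evaluation of $G_i$.*

*Proof.* Since $\ker L_i\subset\ker M_i$, we can write $M_i=R_i\circ L_i$ with $R_i$ linear and bounded. Set $F_i=\gamma\omega_i^{-1}R_i^*\circ G_i\circ R_i$. This is the gradient of a convex function. If $\gamma$ is small enough in terms of the $R_i$ and $\omega_i$, then $F_i$ is nonexpansive and $\|F_i0\|\leq1$. ∎

### 2.3 Central cuts

We use the center of gravity method [13] in the following form. Let $\theta\in\left]0,1\right]$ and start from $Q=\mathbb B(0;2)$. If $z$ is the centroid of $Q$, a *$\theta$-cut* is a vector $g\neq0$ such that $\langle z-\overline x\mid g\rangle\geq\theta\|g\|$. Applying it replaces $Q$ with $\{y\in Q\mid\langle y-z\mid g\rangle\leq0\}$.

**Lemma 2.2.** *At most $3N\ln(2/\theta)$ successive $\theta$-cuts can be applied.*

*Proof.* Each cut preserves the inclusion $\mathbb B(\overline x;\theta)\subset Q$ and multiplies the volume of $Q$ by at most $1-1/e\leq e^{-1/3}$. ∎

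## 3 Hard Wiener models

We first treat a model problem without linear operators.

**Problem 3.1.** Let $\delta>0$ and let $G_1,\dots,G_n$ be admissible operators on $\mathbb R^k$ such that $\|G_ju-u\|\leq1$ for all $j$ and $u$. By evaluating one operator at a time, find $u\in\mathbb R^k$ such that $\|\sum_{j=1}^nG_ju\|\leq\delta$.

### 3.1 Randomized algorithms in the plane

We start from a nested sequence of ever flatter functions, as in [16]. After lifting to a parabola, the passage from one function to the next amounts to adding a convex hinge that vanishes outside a small cap. Each hinge can therefore be hidden in a single operator.

**Proposition 3.2.** *There is an absolute constant $c>0$ such that, for $k=2$ and $0<\delta\leq c$, every randomized algorithm that solves Problem 3.1 with probability at least $2/3$ needs at least $cn\ln(1/\delta)$ evaluations in the worst case. This holds even if the $G_j$ are proximity operators.*

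*Proof.* We may assume that $n\geq64$. Indeed, if $n<64$, take all $n$ operators equal to the average of $64$ hard operators. This changes the tolerance and the number of evaluations by at most a factor $64$.

Let $K$ be the largest integer such that $\sqrt\delta\leq64^{-K-1}$. For $c$ small enough, $K\geq2$. We show that $nK/64$ evaluations do not suffice.

*Construction.* Draw signs $\sigma_1,\dots,\sigma_K\in\{-1,1\}$ and indices $j_1,\dots,j_K\in\{1,\dots,n\}$ independently and uniformly. For $0\leq l\leq K$, set
$$
\tau_l=\sum_{a=1}^l\sigma_a4^{-a}\quad\text{and}\quad q_l(t,s)=s-2\tau_lt+\tau_l^2=(t-\tau_l)^2+(s-t^2).
$$
The functions $q_l$ are affine and $|\tau_l|\leq1/3$. Distinct choices of $(\sigma_1,\dots,\sigma_l)$ give values of $\tau_l$ at distance at least $2\cdot4^{-l}$. Define
$$
\Omega=\{(t,s)\mid t^2\leq s\leq1/2\}\subset\mathbb B(0;1),\qquad h_l=4^{1-l}\Big(4\cdot16^{-l}-q_{l-1}+\frac{q_l}{4}\Big)\quad(1\leq l\leq K),
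$$
and, with $\eta=\sqrt\delta$,
$$
f_j=\frac{q_0}{n}+\sum_{l\colon j_l=j}\max\{h_l,0\},\qquad G_j=\mathrm{Id}-\operatorname{prox}_{\iota_\Omega+\eta f_j}.
$$
By Moreau's decomposition, $G_j$ is a proximity operator, and it meets the requirements of Problem 3.1. Since $\|\nabla q_0\|=1$ and $\|\nabla q_l\|\leq5/4$, the Lipschitz constants $\lambda_j$ of the $f_j$ satisfy $\sum_j\lambda_j\leq4$.

Let $(t,s)\in\Omega$ and $v=4^l|t-\tau_{l-1}|$. Then
$$
4^{l-1}h_l(t,s)\leq16^{-l}\Big(4-v^2+\frac{(v+1)^2}{4}\Big),
$$
which is negative for $v\geq3$. The possible values of $\tau_{l-1}$ are at least $8\cdot4^{-l}$ apart. Hence
$$
\text{if }z\in\Omega\text{ and }h_l(z)>0,\text{ then }(z,l)\text{ determines }\sigma_1,\dots,\sigma_{l-1}. \tag{3.1}
$$

*A solution determines all the signs.* Set $f=\sum_jf_j$ and $z^*=(\tau_K,\tau_K^2)\in\Omega$. Since $|\tau_K-\tau_{l-1}|\leq\frac43\,4^{-l}$, every $h_l$ is positive at $z^*$. Thus $f\geq q_0+\sum_lh_l$, with equality at $z^*$. The right-hand side telescopes to $4^{-K}q_K$ plus a constant. Consequently,
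$$
(\forall(t,s)\in\Omega)\quad f(t,s)-f(z^*)\geq4^{-K}(t-\tau_K)^2. \tag{3.2}
$$

Suppose that $\|\sum_jG_ju\|\leq\delta$, which forces $\|u-z^*\|\leq3$. Set $z=(t,s)=\operatorname{proj}_\Omega u$ and $z_j=u-G_ju$. We have $z_j=\operatorname{proj}_\Omega(u-\eta g_j)$ for some $g_j\in\partial f_j(z_j)$, so $\|z_j-z\|\leq\eta\lambda_j$. Since $G_ju\in\partial(\iota_\Omega+\eta f_j)(z_j)$, we also have
$$
\eta\big(f_j(z_j)-f_j(z^*)\big)\leq\langle z_j-z^*\mid G_ju\rangle\leq\langle u-z^*\mid G_ju\rangle.
$$
Summing over $j$ gives
$$
f(z)-f(z^*)\leq16\eta+3\delta/\eta=19\sqrt\delta<64^{-K}.
$$
By (3.2), $|t-\tau_K|<4^{-K}$. Hence $u$ determines $\sigma_1,\dots,\sigma_K$.

*Simulation of the evaluations.* Fix the random seed of an algorithm that makes at most $nK/64$ evaluations. We maintain a level $\ell$, initially $0$, such that the pairs $(\sigma_l,j_l)_{l\leq\ell}$ have been disclosed.

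To evaluate $G_jy$, form $\widetilde f_j$ by deleting from $f_j$ the hinges with $l>\ell$, and compute $z=\operatorname{prox}_{\iota_\Omega+\eta\widetilde f_j}y$. Call $(j,z)$ a *probe*. It is a *hit* if some $l>\ell$ satisfies $j_l=j$ and $h_l(z)>0$. In that case, raise $\ell$ to the smallest such $l$ and probe again. Otherwise $f_j\geq\widetilde f_j$ with equality at $z$, and therefore $G_jy=y-z$.

There are at most $K$ hits. The total number of probes is thus at most $nK/64+K\leq nK/32$.

*Counting.* Consider a sequence $(\sigma_l,j_l)_{l\leq K}$ on which the algorithm succeeds with $\nu$ hits. Encode it by the following data:

- the positions of the hits among the probes;
- the $\nu$ levels to which the hits raise $\ell$;
- the signs at these $\nu$ levels;
- the indices at the other $K-\nu$ levels.

This code allows us to replay the simulation. At a hit of level $l$, the probe gives $j_l$ and, by (3.1), all the signs before $\sigma_l$. The code supplies the other disclosed data. At the end, the output gives all the signs. The encoding is therefore injective, and the probability of success is at most
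$$
\frac1{(2n)^K}\sum_{\nu=0}^K\frac{(nK/32)^\nu}{\nu!}\binom K\nu2^\nu n^{K-\nu}
=2^{-K}\sum_{\nu=0}^K\binom K\nu4^{-\nu}\frac{(K/4)^\nu}{\nu!}
\leq\Big(\frac{5e^{1/4}}8\Big)^K<\frac23.
$$
Averaging over the seed completes the proof. ∎

*Proof of Theorem 1.3(1).* Take $n=m$, $F_i=G_i$, and $p_i=0$. By Brouwer's theorem, $\sum_iG_i$ has a zero in the unit disc. Hence (2.1) shows that $\Delta(x)\leq\varepsilon$ implies $\|\sum_iG_ix\|\leq m\varepsilon$. Apply Proposition 3.2 with $\delta=m\varepsilon\leq\sqrt\varepsilon$. ∎

### 3.2 Deterministic algorithms on the line

As in [17], the adversary assigns its next move to operators that have not yet been examined.

**Proposition 3.3.** *For $k=1$ and $n\geq2$, every deterministic algorithm for Problem 3.1 needs at least $(n/6)(\log_8(1/\delta)-1)$ evaluations in the worst case.*

*Proof.* Set $h=\lfloor n/2\rfloor$. We maintain operators $G_j=\mathrm{Id}+\xi_j$ and an interval $J=\left]\tau-\ell,\tau+\ell\right[$ with these properties:

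- each $\xi_j$ is $1/2$-Lipschitzian and constant on $J$;
- $\sum_jG_j\tau=0$;
- at most $h/2$ of the past evaluations took place in $J$.

Initially $\xi_j=0$, $\tau=0$, and $\ell=1$. In each phase, we answer with the current operators until $J$ contains $h$ evaluations or the algorithm stops.

At least $n/2$ operators have then not been evaluated in $J$. Add to each of them the same trapezoidal function, which vanishes outside $J$ and is constant on the middle half of $J$. Choose its height so that the heights sum to $\mp n\ell/8$. Each height has modulus at most $\ell/4$, so the $\xi_j$ remain $1/2$-Lipschitzian. For either sign, all past answers are preserved and the zero of the sum moves to $\tau\pm\ell/8$.

The open intervals of radius $\ell/8$ about these two points are disjoint and lie in the middle half of $J$. One of them contains at most $h/2$ evaluations, and we continue with it. Throughout, $|\xi_j|\leq\sum_{a\geq0}8^{-a}/4\leq1$.

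Each completed phase costs at least $h/2\geq n/6$ evaluations. Suppose that the algorithm stops in a phase with radius $\ell$ and returns $u$. Since $\sum_jG_j$ has slope at least $1$, one of the two modifications gives $|\sum_jG_ju|\geq\ell/8$. Thus $\ell\leq8\delta$, and at least $\log_8(1/\delta)-1$ phases were completed. ∎

### 3.3 Transfer to prescribed linear data

**Proposition 3.4.** *Let $k\in\{1,2\}$ and suppose that $m'\geq1$ of the operators $L_i$ have rank at least $k$. There exist $n\geq m'/N$ and $\alpha>0$, depending only on $k$ and the linear data, with the following property. For $\varepsilon\in\left]0,1\right]$, every $\varepsilon$-accurate algorithm yields an algorithm for Problem 3.1 with $\delta=\alpha\sqrt\varepsilon$, with no greater cost and no smaller success probability. The latter is deterministic if the former is.*

*Proof.* For each of these $m'$ indices, choose a $k$-dimensional subspace $U_i\subset\operatorname{ran}L_i^*$. Start with $W=\{0\}$, and call $i$ *alive* if $U_i\cap W=\{0\}$.

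As long as there is an alive index $j$, let its *class* consist of the alive indices $i$ such that $U_i+W=U_j+W$. For every other alive $i$, the subspace $U_j\cap(U_i+W)$ is proper in $U_j$. Choose $w_j\in U_j\smallsetminus\{0\}$ outside these finitely many subspaces, and replace $W$ with $W+\mathbb Rw_j$. The indices that cease to be alive are exactly those in the class of $j$.

This process has at most $N$ steps. Some class $I'$ therefore has $n\geq m'/N$ elements. Let $W=\operatorname{span}\{w_j\}_{j\in I''}$ be the subspace just before that step, and note that $I'\cap I''=\varnothing$.

The operator $\operatorname{proj}_{W^\perp}$ maps the spaces $(U_i)_{i\in I'}$ bijectively onto one and the same subspace. We can thus choose linear maps $M_i^*\colon\mathbb R^k\to U_i$ such that $\operatorname{proj}_{W^\perp}\circ M_i^*=\Pi^*$ is injective and independent of $i\in I'$. Set $M_j=\langle\,\cdot\mid w_j\rangle$ for $j\in I''$, and $M_i=0$ for the remaining indices. After multiplying all these maps, the $w_j$, and $\Pi$ by a large constant, we may assume that
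$$
\Big\{x\in\mathcal H_0\ \Big|\ \sum_{i\in I}\|M_ix\|^2\leq n\Big\}\subset C,\quad\text{where}\quad\mathcal H_0=\sum_{i\in I}\operatorname{ran}M_i^*. \tag{3.3}
$$

Given an instance $(G_i)_{i\in I'}$ of Problem 3.1, Lemma 2.1 produces an instance of Problem 1.1 with
$$
Bx=\gamma\sum_{j\in I''}\langle x\mid w_j\rangle w_j+\gamma\sqrt\varepsilon\sum_{i\in I'}M_i^*G_i(M_ix), \tag{3.4}
$$
where $\gamma$ does not depend on $\varepsilon$. This operator takes its values in $\mathcal H_0$ and is the gradient of a convex function that is coercive on $\mathcal H_0$. It therefore has a zero $\overline x\in\mathcal H_0$. From $\langle\overline x\mid B\overline x\rangle=0$ and $\varepsilon\leq1$, we get
$$
\sum_{i\in I}\|M_i\overline x\|^2\leq\sum_{i\in I'}\|M_i\overline x\|.
$$
By Cauchy–Schwarz and (3.3), $\overline x\in C$.

Now let $x\in C$ satisfy $\Delta(x)\leq\varepsilon$, so that $\|Bx\|\leq\varepsilon$ by (2.1). The implied constants below depend only on $k$ and the linear data. The second sum in (3.4) is bounded on $C$. Hence $\operatorname{proj}_Wx=O(\sqrt\varepsilon)$, and $M_ix=\Pi x+O(\sqrt\varepsilon)$ for $i\in I'$. Projecting (3.4) onto $W^\perp$ gives $\sum_{i\in I'}G_i(M_ix)=O(\sqrt\varepsilon)$. Thus $\sum_{i\in I'}G_i(\Pi x)=O(\sqrt\varepsilon)$, and we return $\Pi x$. ∎

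### 3.4 A bound on the activations of each operator

The next construction avoids the factor $1/N$. Every operator fluctuates at random on many scales, independently of the others. We then condition on the solution avoiding the places where slopes change.

*Proof of Theorem 1.3(2).* Choose unit vectors $a_i\in\operatorname{ran}L_i^*$, and set $M_i=\lambda\langle\,\cdot\mid a_i\rangle$ and $A\colon x\mapsto(M_ix)_{i\in I}$. Take $\lambda$ so large that $\operatorname{ran}A\cap[-1,1]^m\subset A(C)$. Let $P$ be the matrix of the projection onto $\operatorname{ran}A$. The $i$th entry of $Aa_i$ has maximal modulus, and therefore $P_{ii}\geq1/m$.

Let $\gamma$ be as in Lemma 2.1, and set
$$
b=100m^2,\qquad\ell_k=b^{-2k},\qquad K=\Big\lfloor\frac{\ln(\gamma/(4\varepsilon))}{4\ln b}\Big\rfloor.
$$
We assume that $\varepsilon$ is small enough that $K\geq2$.

*Construction.* The only cell of level $0$ is $\left[-1/2,1/2\right[$. Each cell of level $k$ is divided into $b^2$ half-open cells of level $k+1$ and length $\ell_{k+1}$. For a cell $J$ of level $k$, set
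$$
\Lambda_J(t)=\tfrac12\min\{d_{\mathbb R\smallsetminus J}(t),\ell_k/b\}.
$$
The *plateau* of $J$ is the set on which $\Lambda_J$ is maximal. A cell of level less than $K$ is *active* if it lies in the plateau of every larger cell that contains it.

Draw independent labels $\zeta_{i,J}$ uniformly from $[-1,1]$, and set
$$
\xi_i=\sum_{J\text{ active}}\zeta_{i,J}\Lambda_J\quad\text{and}\quad G_i=\mathrm{Id}+\xi_i.
$$
The sloping parts of distinct active cells do not overlap. Hence $\xi_i$ is $1/2$-Lipschitzian and $G_i$ is admissible. Lemma 2.1 provides the instance.

*Location of the solution.* Set $y^0=0\in\mathbb R^m$. Let $J_{i,k}$ be the cell of level $k$ containing $y^k_i$, and define
$$
y^{k+1}=y^k-\frac{\ell_k}{2b}\,P(\zeta_{i,J_{i,k}})_{i\in I}.
$$
For $l\geq k$, we have $\|y^l-y^k\|_\infty\leq m\ell_k/b$. Moreover, if the labels of levels less than $k$ and those of the operators other than $G_i$ are fixed, then
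$$
y_i^{k+1}\text{ is uniform on an interval of length }P_{ii}\ell_k/b\geq100m\,\ell_{k+1}. \tag{3.5}
$$

Let $E_k$ be the event that every $y_i^k$ is at distance at least $3m\ell_k/b$ from the endpoints of $J_{i,k}$. The event $E_0$ always holds. By (3.5), given the labels of levels less than $k$, the event $E_{k+1}$ fails with probability at most $m\cdot12m/b<1/2$. Thus $E=\bigcap_{k<K}E_k$ has probability at least $2^{-K}$. The random instance in the theorem is the above instance conditioned on $E$.

On $E$, the cells $(J_{i,k})_{k<K}$ are nested and active, and $y^K_i$ lies in all their plateaus. Hence $y^K=-P(\xi_i(y^K_i))_{i\in I}$. Choose $\overline x\in C$ such that $A\overline x=y^K$. Since $A^*P=A^*$, we obtain $B\overline x=0$. If $x\in C$ and $\Delta(x)\leq\varepsilon$, then
$$
\frac\gamma2\|Ax-y^K\|^2\leq\langle x-\overline x\mid Bx\rangle\leq2\varepsilon.
$$
It follows that $\|Ax-y^K\|\leq\ell_K$, and so $M_ix\in J_{i,K-1}$ for every $i\in I$.

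*Counting.* Fix the seed of the algorithm. After it returns $x$, let it evaluate each $G_i$ once more, at $M_ix$. Fix $i\in I$, and let $t_k$ be the first point of $J_{i,k}$ at which $G_i$ is evaluated, if there is one. Call $k<K$ *lucky* if $t_k$ exists and belongs to $J_{i,k+1}$.

Expose the labels of the other operators first, and those of $G_i$ in steps. At the start of step $k$, the only hidden labels are the $\zeta_{i,J}$ with $J\subset J_{i,k}$, and they are still independent and uniform. The exposed labels determine $y^k$ and the restriction of $G_i$ to the complement of $J_{i,k}$. They therefore determine $t_k$. If $E_k$ fails, stop. Otherwise expose $\zeta_{i,J_{i,k}}$, which determines $J_{i,k+1}\subset J_{i,k}$, and then expose the labels of all cells not contained in $J_{i,k+1}$.

By (3.5), step $k$ is lucky with conditional probability at most $1/(100m)$. Take a union bound over $i$ and over the possible sets of lucky levels. Conditionally on $E$, the probability that some operator has at least $K/2$ lucky levels is at most
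$$
2^K\cdot m\cdot2^K(100m)^{-K/2}\leq(2/5)^K<1/6.
$$

If $E$ holds and the algorithm succeeds, then $t_0,\dots,t_{K-1}$ exist. Whenever $k\leq K-2$ is not lucky, $t_{k+1}$ comes strictly later than $t_k$. Averaging over the seed, we conclude that, with probability at least $2/3-1/6=1/2$, the original algorithm activates every operator at least $K/2-1$ times. Since $\ln b\leq7\ln(2m)$, the claim follows for small $\varepsilon$. ∎

## 4 Algorithms with an optimal order of activations

Throughout this section, $\varepsilon\in\left]0,1/2\right]$. By Markov's inequality, an algorithm that is always correct and makes $T$ activations on average gives an $\varepsilon$-accurate algorithm that makes at most $3T$.

### 4.1 Full activation

**Proposition 4.1.** *We have $T_{\rm det}(\varepsilon)\leq m\big(1+3N\ln(16/\varepsilon^2)\big)$. This bound is achieved by a method that activates all the operators at every iteration.*

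*Proof.* Set $\theta=\varepsilon^2/8$. At the current centroid $z$, compute $x=\operatorname{proj}_C(z-Bz)$ and $g=z-x$. The operator $\operatorname{proj}_C\circ(\mathrm{Id}-B)$ is nonexpansive and fixes $\overline x$, so $\langle z-\overline x\mid g\rangle\geq\|g\|^2/2$. If $\|g\|\geq2\theta$, then $g$ is a $\theta$-cut. Otherwise, the projection inequality and (2.1) give
$$
\Delta(x)^2\leq\langle x-\overline x\mid g+Bx-Bz\rangle\leq4\|g\|\leq\varepsilon^2,
$$
and we return $x$. Lemma 2.2 bounds the number of iterations. ∎

### 4.2 Consistent equations

We combine central cuts with Clarkson's reweighting technique [4].

**Proposition 4.2.** *With an absolute implied constant, $T_{\rm con}(\varepsilon)=O\big(Nm\ln(2m)+N^2\ln(1/\varepsilon)\big)$.*

*Proof.* Set $\theta=\varepsilon^2/16$, $\beta=1/(4N+4)$, and $q=\lceil2(N+1)\log_2(2m)\rceil$. Write $r_i(x)=F_i(L_ix)-p_i$, and say that $i$ is *violated* at $x$ if $\|r_i(x)\|>2\theta$.

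Let $z$ be the current centroid and $x=\operatorname{proj}_Cz$. If $\|z-x\|\geq\theta$, then $z-x$ is a $\theta$-cut, which we apply at no cost. We may thus assume that $\|z-x\|<\theta$. A violated index $i$ then provides the $\theta$-cut $g=L_i^*r_i(x)$, because
$$
\langle x-\overline x\mid g\rangle\geq\|r_i(x)\|^2>2\theta\|g\|.
$$

Give every index a mass of $1$, and repeat the following step until $q$ points have been recorded, repetitions included.

- With probability $1/m$, activate all the operators at $x$. If the violated indices then carry at most a fraction $\beta$ of the total mass, record $x$ and double their masses.
- Draw an index in proportion to its mass and activate it at $x$. If it is violated, apply the resulting cut.

A step costs two activations on average. If the violated fraction exceeds $\beta$, the step produces a cut with probability at least $\beta$. Otherwise it records a point with probability $1/m$. By Lemma 2.2, the expected number of steps is at most $3N\beta^{-1}\ln(2/\theta)+mq$.

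The final total mass is at most $m(1+\beta)^q$. The number of recorded points at which a given index is violated is therefore at most
$$
\log_2m+q\log_2(1+\beta)<q/(N+1).
$$
Let $D_i$ be the convex hull of the recorded points at which $i$ is not violated. Any $N+1$ of these sets share a recorded point. By Helly's theorem, we can return a point $x\in\bigcap_{i\in I}D_i\subset C$.

Fix $i\in I$ and write $x=\sum_l\lambda_lx_l$ as a convex combination of points at which $i$ is not violated. Firm nonexpansiveness gives
$$
\sum_l\lambda_l\|r_i(x)-r_i(x_l)\|^2\leq\sum_l\lambda_l\langle L_i(x-x_l)\mid r_i(x)-r_i(x_l)\rangle=-\sum_l\lambda_l\langle L_i(x-x_l)\mid r_i(x_l)\rangle\leq4\theta.
$$
Hence $\|r_i(x)\|\leq2\sqrt\theta+2\theta\leq\varepsilon$. ∎

### 4.3 Inconsistent equations with scalar measurements

We use samples to predict a few very effective cuts, and then verify them exactly, in the spirit of the Floyd–Rivest selection method [7]. The estimates rely on a reference point, as in [11], and on sensitivity sampling, as in [12]. Rank one matters because the extreme values of a monotone scalar function on a finite set can be found with two evaluations.

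**Proposition 4.3.** *If $\varepsilon\leq1/(2m)$, then*
$$
T_{\rm ran}(\varepsilon)=O_N\Big(\Big(m_2+\frac m{\ln(2m)}\Big)\ln\frac1\varepsilon\Big).
$$

*Proof.* Set
$$
r=m^{-1/(4N+20)},\qquad\delta=r^{N+8},\qquad\theta=r^4\varepsilon^2/8,\qquad Z=\overline x+\theta(C-\overline x).
$$
If $m$ is bounded in terms of $N$, Proposition 4.1 suffices. We may therefore assume that $r$ is as small as needed in terms of $N$. Let $I_1$ be the set of indices $i$ such that $L_i$ has rank one.

The algorithm maintains a convex body $Q$, a point $x_0\in C$, and a number $\mu>0$ such that
$$
Z\subset Q\subset C\quad\text{and}\quad\langle x_0-\overline x\mid Bx_0\rangle\leq\mu. \tag{4.1}
$$
Initially $(Q,x_0,\mu)=(C,0,2)$. When $\mu\leq\varepsilon^2$, it returns $x_0$, which is correct by (2.1). Until then, $8\theta\leq r^4\mu$.

For $z\in Z$ and $x\in C$, it follows from (2.1), (4.1), and $\|z-\overline x\|\leq2\theta$ that
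$$
\langle z-x\mid Bx\rangle\leq4\theta \tag{4.2}
$$
and
$$
\langle z-x_0\mid Bz-Bx_0\rangle\leq\mu+8\theta\leq2\mu. \tag{4.3}
$$
We now describe one epoch.

*Normalization.* By John's theorem, we can choose affine coordinates in which $\mathbb B(0;1/N)\subset Q\subset\mathbb B(0;1)$. Transform each $B_i$ by the adjoint linear map, so that (4.1)–(4.3) are unchanged. All norms in this epoch refer to the new coordinates. For $i\in I_1$, we can write
$$
B_ix=\varphi_i(\langle x\mid a_i\rangle)a_i,
$$
where $\|a_i\|=1$ and $\varphi_i$ is continuous and nondecreasing. Evaluate every $\varphi_i$ at $t_i=\langle x_0\mid a_i\rangle$.

*Exact cuts.* Given nonnegative thresholds $(s_i)_{i\in I_1}$ with sum $S$, define
$$
\chi_i(t)=\operatorname{proj}_{[-s_i,s_i]}\big(\varphi_i(t)-\varphi_i(t_i)\big),\qquad d_i(x)=\int_{t_i}^{\langle x\mid a_i\rangle}\chi_i(t)\,dt,\qquad d=\sum_{i\in I_1}d_i.
$$
Each $d_i$ is convex and satisfies $0\leq d_i(z)\leq\langle z-x_0\mid B_iz-B_ix_0\rangle$. By (4.3) and the monotonicity of the other $B_i$, we have $d\leq2\mu$ on $Z$. Thus, for any thresholds and every $x$,
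$$
(\forall z\in Z)\quad\langle z-x\mid\nabla d(x)\rangle\leq2\mu. \tag{4.4}
$$
The half-spaces in the variable $z$ given by (4.2) and (4.4) will be called *exact cuts*. Each contains $Z$ and can be computed with at most $m$ activations.

*Estimates.* To estimate $\nabla d(x)$, draw $\lceil r^{-3N-18}\rceil$ fresh independent indices with probabilities $s_i/S$, and average the vectors $(S/s_i)\chi_i(\langle x\mid a_i\rangle)a_i$. If $S=0$, use the estimate $0$. These vectors have mean $\nabla d(x)$ and norm at most $S$. By Chebyshev's inequality, the error exceeds $\delta S$ with probability at most $r^{N+2}$.

An epoch will use at most $r^{-N-1}$ estimates, whose total cost is at most $2r^{-4N-19}\leq m$. Call the epoch *successful* if every estimate has error at most $\delta S$. Conditionally on the past, this happens with probability at least $1/2$.

Suppose that $g$ estimates the normal vector of an exact cut at $x\in Q$ whose right-hand side is $\beta$. The associated *tentative cut* is
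$$
\{z\mid\langle z-x\mid g\rangle\leq\beta+2\delta S\}.
$$
In a successful epoch, it contains the intersection of $Q$ with the exact cut.

Let $X$ be a maximal $r$-separated subset of $\{u\mid\mathbb B(u;r)\subset Q\}$, so that $|X|\leq(3/r)^N$. Whenever a tentative cut fails to contain $\mathbb B(u;r)$, delete $u$ from $X$. If $X$ becomes empty, go directly to Step 3.

*Step 1: reducing the variance.* Start with $s_i=r^{-N-5}\mu$, and let $(e_l)_{1\leq l\leq N}$ be the canonical basis. Repeat the following $N+5$ times.

- Form the tentative cuts associated with (4.4) at all the points $u\pm re_l/2$, where $u\in X$ and $1\leq l\leq N$.
- After the deletions, replace each $s_i$ with $\max_{u\in X}|\chi_i(\langle u\mid a_i\rangle)|$. By monotonicity, this takes two activations per index.

We analyze one repetition in a successful epoch. Suppose that $u$ survives, and let $g$ be the estimate at $x=u\pm re_l/2$. The tentative cut contains $\mathbb B(x;r/2)$, so $r\|g\|/2\leq2\mu+2\delta S$. Hence $\|\nabla d(x)\|\leq5(\mu+\delta S)/r$, and
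$$
d(x)\leq d(\overline x)+2\|\nabla d(x)\|\leq12(\mu+\delta S)/r.
$$
Since $d_i$ is convex and nonnegative,
$$
\frac r2\,|\chi_i(\langle u\mid a_i\rangle)|\,|\langle a_i\mid e_l\rangle|\leq d_i(u+re_l/2)+d_i(u-re_l/2).
$$
Summing over $i$ and $l$ gives
$$
\sum_{i\in I_1}|\chi_i(\langle u\mid a_i\rangle)|\leq48N(\mu+\delta S)/r^2.
$$
The new sum of the thresholds is therefore at most
$$
(3/r)^N\,48N(\mu+\delta S)/r^2\leq r^{-N-3}\mu+r^5S.
$$
Initially $S\leq r^{-5N-25}\mu$. After $N+5$ repetitions, we thus have
$$
S\leq r^{-N-4}\mu,\quad\text{and hence}\quad\delta S\leq r^4\mu. \tag{4.5}
$$
If (4.5) fails, abandon the epoch.

The updates do not change the values $\chi_i(\langle u\mid a_i\rangle)$ at surviving points. By (4.5), their moduli are strictly smaller than the initial threshold, so these values were never clipped. By monotonicity, no clipping occurs anywhere on the convex hull of $X$. On that hull,
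$$
Bx=\nabla d(x)+\sum_{i\in I_1}B_ix_0+\sum_{i\notin I_1}B_ix. \tag{4.6}
$$

*Step 2: predicting the cuts.* While $X\neq\varnothing$, take a centerpoint $x$ of $X$. Form an estimate $g$ of $Bx$ from (4.6), evaluating the last sum exactly.

- If $\|g\|\leq3r^3\mu$, *propose* $x$ and go to Step 3.
- Otherwise, form the tentative cut associated with (4.2).

In the second case $r\|g\|>4\theta+2\delta S$. Every $u\in X$ such that $\langle u-x\mid g\rangle\geq0$ is then deleted, which removes at least a fraction $1/(N+1)$ of $X$. This step therefore has $O_N(\ln m)$ iterations. The total number of estimates in the epoch is $O_N(r^{-N})$, which is at most $r^{-N-1}$, as announced.

*Step 3: verification.* If $x$ was proposed, compute $Bx$ exactly. If $2\|Bx\|\leq r\mu$, replace $(x_0,\mu)$ with $(x,r\mu)$. This preserves (4.1). In a successful epoch the test is passed, since $\|Bx\|\leq4r^3\mu$.

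Suppose instead that $X$ is empty. The intersection of $Q$ with all the tentative cuts then contains no ball of radius $2r$. Indeed, the center of such a ball would be within distance $r$ of a point of the original set $X$, and that point would have survived.

Apply Helly's theorem to the convex sets $\{y\mid\mathbb B(y;2r)\subset H\}$, where $H$ ranges over $Q$ and the tentative cuts. This selects at most $N+1$ tentative cuts whose intersection with $Q$ contains no such ball. Compute the corresponding exact cuts and intersect $Q$ with them. This also preserves (4.1).

In a successful epoch, the new body contains no ball of radius $2r$. By John's theorem, its width in some direction is at most $4Nr$. It lies in the unit ball, while the old body contained $\mathbb B(0;1/N)$. The volume has thus been multiplied by $O_N(r)$, which is at most $\sqrt r$.

*Total cost.* Every epoch preserves (4.1) and uses $O_N(m+m_2\ln m)$ activations. The quantity $\mu\operatorname{vol}Q/\operatorname{vol}C$ starts at $2$ and never increases. It is multiplied by at most $\sqrt r$ in each successful epoch, and it exceeds $\varepsilon^2\theta^N$ until the algorithm stops. The expected number of epochs is therefore $O_N(1+\ln(1/\varepsilon)/\ln m)$. Since $\varepsilon\leq1/(2m)$, the claim follows. ∎

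### 4.4 Proof of Theorem 1.2

For sufficiently small $\varepsilon$, the three upper bounds follow from Propositions 4.2, 4.3, and 4.1. It remains to assemble the lower bounds.

1. Apply the construction of Section 3.4 to the single operator $L_1$, and set $F_i=0$ and $p_i=0$ for $i\neq1$. The equation $B\overline x=0$ then gives $G_1(M_1\overline x)=0$, so these instances are consistent. They require order $\ln(1/\varepsilon)$ activations.

2. Theorem 1.3(2) gives a lower bound of order $m\ln(1/\varepsilon)/\ln(2m)$. If $m_2\geq1$, Propositions 3.2 and 3.4 give one of order $(m_2/N)\ln(1/\varepsilon)$. Their maximum is at least half their sum.

3. Apply Proposition 3.4 with $k=1$. If $n\geq2$, Proposition 3.3 gives a lower bound of order $(m/N)\ln(1/\varepsilon)$. If $n=1$, then $m\leq N$ and the same bound follows from item 1. ∎
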